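# On Learning Multi-Objective Bradley-Terry Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation in the multi-objective Bradley-Terry (MOBT) model of Drago et al. (2026), in which an expert may declare two trajectories incomparable. Its negative log-likelihood is non-convex. With $N$ comparisons, the known bound on the Kullback-Leibler (KL) error is of order $N^{-1/2}$ at a global optimum and does not vanish at a local one. We remove the non-vanishing term without further assumptions. For $k$ features, scores bounded by $B$, any number $d$ of objectives, and any design, we give a polynomial-time estimator with error $\widetilde O(B\sqrt{k/N}+B^2k^2/N)$. It adapts to the rate $1/N$ when no outcome is too rare. We also show that the minimax rate is $\min\{d,k\}k/N$ up to logarithms. Finally, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator whose output has a fixed number of objectives can guarantee a small constant error.

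## 1 Introduction

In *preference-based reinforcement learning* (Christiano et al., 2017), a reward is inferred from an expert's comparisons of trajectories, usually through the *Bradley-Terry* model (BT, Bradley and Terry, 1952). For linear rewards, fitting this model is a convex problem with well-understood guarantees (Zhu et al., 2023).

A scalar reward cannot describe an expert who declines to rank two trajectories because their objectives conflict. Drago et al. (2026) capture this behavior with the *multi-objective Bradley-Terry* (MOBT) model, in which incomparability becomes more likely as the objectives disagree. The price is a non-convex negative log-likelihood (NLL). Their sample complexity analysis thus has two parts. A global optimum has vanishing error, but they compute one only for two objectives, in time exponential in the number of features. At a local optimum, their bound has an extra term that is proportional to the probability $\mathcal P(\parallel)$ of incomparability and does not decrease with the sample size.

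This leaves open whether the expert can be learned with polynomial time and polynomially many comparisons. We show that it can, provided that the estimator leaves the class of $d$-objective models. Table 1 compares the guarantees, and Appendix A discusses related works.

| Estimator | KL error, up to logarithms |
|---|---|
| Global optimum (Drago et al., 2026) | $R\Lambda d^{3/2}k/\sqrt N$ |
| Local optimum (Drago et al., 2026) | $\gamma R\Lambda d^{3/2}k/\sqrt N+\gamma R\Lambda\sqrt{dk}\,\mathcal P(\parallel)$ |
| **Polynomial time (Theorem 1)** | $B\min\{\sqrt{k/N},\,k/(\omega N)\}+B^2k^2/N$ |
| **Smoothed global optimum (Theorem 2)** | $\min\{d,k\}\,k/N$, which is optimal |

*Table 1: Guarantees for the MOBT model. The symbols are defined in Section 2.*

**Original Contributions.**

- In Section 3.1, we prove our main result, a polynomial-time estimator with vanishing error under every design (Theorem 1). A key step shows that all nearly stationary points of a lifted, penalized likelihood are accurate (Proposition 1).
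- In Section 3.2, we determine the minimax rate up to logarithms (Theorem 2).
- In Section 3.3, we show that learning with a fixed number of objectives is computationally hard, and so is approximate minimization of the NLL (Theorem 3).

**Notation.** We write $\|x\|$ for the Euclidean norm, $\|x\|_S=\sqrt{x^\top Sx}$, and $\Pi=I_d-\mathbf 1\mathbf 1^\top/d$. The sigmoid is $\sigma$, and the logistic loss is $\ell(Y,z)=\log(1+e^z)-Yz$. For distributions $p,q$ on a finite set, $\mathrm H^2(p,q)=\|\sqrt p-\sqrt q\|^2$. For a subset $J$, we write $p^J$ for $p$ conditioned on $J$, and set
$$\varepsilon^J(p,q)=p(J)\,\mathrm H^2(p^J,q^J),\qquad \varepsilon^\emptyset=0 .$$
The symbol $\lesssim$ hides universal constants. The symbol $\widetilde O$ also hides powers of the logarithm $L$ defined below.

## 2 Framework for Comparisons

**Comparison Feedback.** A pair of trajectories $(\tau,\tau')$ is drawn from an unknown design $\mathcal Q$. It is summarized by $x=\phi(\tau)-\phi(\tau')\in\mathbb R^k$, where $\phi$ is a known feature map. The expert returns a label in $\mathcal C=\{\succ,\prec,\sim,\parallel\}$: direct preference, inverse preference, indifference, or incomparability.

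**Definition 1 (MOBT Model; Drago et al., 2026).** A model with $d$ objectives has parameters $M\in\mathbb R^{d\times k}$, $\alpha,\beta\in\mathbb R$, and $\gamma>0$. Its label distribution is the softmax of
$$\big(\mathbf 1^\top Mx/2,\ \ -\mathbf 1^\top Mx/2,\ \ \alpha,\ \ \gamma\|\Pi Mx\|+\beta\big).$$

We use the boundedness assumption of that work.

**Assumption 1 (Boundedness).** We have $d\ge2$ and, for known $R,\Lambda\ge1$, all feature differences satisfy $\|x\|\le\Lambda$. The expert $\theta^*=(M,\alpha,\beta,\gamma)$ belongs to
$$\Theta=[-R,R]^{d\times k}\times(0,R]\times[-R,0]\times(\underline\gamma_d,R],\qquad \underline\gamma_d=\tfrac{(d-2)\sqrt d}{4\sqrt{d-1}}.$$

**Lifted Parameters.** We divide $x$ by $\Lambda$ and multiply $M$ by $\Lambda$, so that $\|x\|\le1$. Let
$$m=M^\top\mathbf 1,\qquad S^*=\gamma^2M^\top\Pi M,\qquad a(x)=\|x\|_{S^*},\qquad b=\beta-\alpha .$$
The expert's label distribution $p(x)$ is the softmax of
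$$h_\succ=m^\top x/2-\alpha,\qquad h_\prec=-m^\top x/2-\alpha,\qquad h_\sim=0,\qquad h_\parallel=a(x)+b .$$
With $W=dR^2\Lambda\sqrt k$, we have $\|m\|\le W$, $\operatorname{tr}S^*\le W^2$, and $b\in[-W,0]$. For a confidence level $\delta\in(0,1)$, let $L=\log(NW/\delta)$.

Our bounds involve two further quantities. The first is any known $B\in[1,W]$ such that
$$\max\{|m^\top x|/2,\ a(x),\ \alpha,\ |\beta|\}\le B\qquad\mathcal Q\text{-almost surely.}$$
One can always take $B=R\Lambda\sqrt{dk}\max\{\sqrt d,\gamma_0\}$, where $\gamma_0\le R$ is a known upper bound on $\gamma$. The second is
$$\omega=\operatorname*{ess\,inf}_{x}\ \min\{p_\sim(x),p_\parallel(x)\}.$$
It is unknown to the learner and may be exponentially small in $B$.

**Learning Goal.** Given $N\ge2$ i.i.d. samples $(x_i,y_i)$, we seek a map $f$ from feature differences to distributions on $\mathcal C$ with small
$$\mathrm{KL}(f)=\mathbb E_x\,D_{\mathrm{KL}}\big(p(x)\,\|\,f(x)\big).$$
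This is the divergence between the joint distributions bounded by Drago et al. (2026). The *smoothing* of $f$ is $(1-1/N)f+1/(4N)$. Running times of our estimator count real operations, including square roots, exponentials, and logarithms.

## 3 Expert Model Estimation

### 3.1 A Polynomial-Time Estimator

We split the data into two halves. Stages 1 and 2 use the first half, and Stage 3 uses the second.

**Stage 1: Aggregate Utility.** Keep the samples with label in $\mathcal I=\{\succ,\prec,\sim\}$. Their total NLL, conditioned on the label being in $\mathcal I$, is convex in $(m,\alpha)$. Let $(\hat m,\hat\alpha)$ minimize it up to an additive error $1$, subject to $\|\hat m\|\le W$ and $0\le\hat\alpha\le W$.

**Stage 2: Conflict.** Let $\mathcal A$ index the samples with label in $\{\sim,\parallel\}$, and let $Y_i$ be the indicator of $y_i={\parallel}$. On these samples, $Y_i$ has logit $a(x_i)+b$. For $S\succ0$, $b'\in[-W,0]$, and $\mu=Bk$, define
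$$F_{b'}(S)=\sum_{i\in\mathcal A}\ell(Y_i,\|x_i\|_S+b')+\mu\Big(\operatorname{tr}\frac S{W^2}-\log\det\frac S{W^2}-k\Big).$$
This function is in general non-convex. We call $S$ *nearly stationary* if $\|S^{1/2}\nabla F_{b'}(S)S^{1/2}\|_F\le\mu/2$.

**Proposition 1 (Nearly Stationary Points Are Accurate).**

*(i) For each $b'\in[-W,0]$, a nearly stationary point can be found in time $\mathrm{poly}(N,W)$. Every such point belongs to $\mathcal K=\{S:(2N)^{-2}I\preceq S\preceq(2NW^2)^2I\}$.*

*(ii) With probability at least $1-\delta$, whenever $|b'-b|\le(NW)^{-2}$, every nearly stationary point $S$ of $F_{b'}$ satisfies*
$$\sum_{i\in\mathcal A}\big[\ell(Y_i,\|x_i\|_S+b')-\ell(Y_i,a(x_i)+b)\big]\lesssim Bk^2L^4 .$$

We compute one such point for each $b'$ in a grid of $[-W,0]$ with spacing at most $(NW)^{-2}$. We keep the pair $(\hat S,\hat b)$ with the smallest unpenalized loss.

Let $\hat h$ be the scores given by $(\hat m,\hat\alpha,\hat S,\hat b)$, and let $\tilde p$ be their softmax. This is an MOBT model with $k+1$ objectives. To see this, take $\hat\gamma=1$, $\hat\beta=\hat b+\hat\alpha$, and $\hat M=\mathbf 1\hat m^\top/(k+1)+V\hat S^{1/2}$, where the columns of $V$ form an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{k+1}$.

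**Stage 3: Correction.** Stage 2 measures incomparability against indifference, so $\tilde p$ may be inaccurate where indifference is rare. There, we learn the odds of $\parallel$ against $\succ$ directly.

We orient every pair, in training and in prediction, so that $\hat m^\top x\ge0$. Reversing a pair negates $x$ and exchanges $\succ$ with $\prec$. Define
$$\mathcal R=\{x:\hat h_\succ(x)\ge5,\ \hat h_\parallel(x)\ge5\},\qquad\rho=\sqrt{k/N},\qquad\kappa=5B+\log(1/\rho).$$
For $x\in\mathcal R$, let $z_0(x)=\max\{2-\hat h_\succ(x),\log\rho\}$, and let $\operatorname{clip}_x$ be the projection onto $[z_0(x),2B]$. We use the convex losses
$$\tilde\ell_x(0,z)=\ell(0,\max\{z,z_0(x)\}),\qquad\tilde\ell_x(1,z)=\ell(1,\min\{z,2B\}).$$
Let $\mathcal B$ index the second-half samples with $x_i\in\mathcal R$ and $y_i\in\{\succ,\parallel\}$, with $Y_i$ defined as before. For $T=\lceil2\kappa\log N\rceil$ rounds, set
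$$z_{t+1}(x)=\operatorname{clip}_x\big(z_t(x)+P_t(x,z_t(x))\big).$$
Here $P_t$ minimizes, up to an additive error $1$, the convex objective
$$\sum_{i\in\mathcal B}\tilde\ell_{x_i}\big(Y_i,\ z_t(x_i)+P(x_i,z_t(x_i))\big)$$
over polynomials $P$ of degree at most two in $k+1$ variables with coefficients in $[-W^2,W^2]$. We take the coefficients of $P_t$ on a fixed grid of inverse-polynomial spacing, which the additive error permits.

Finally, let $q$ be the softmax of $\hat h$ after replacing $\hat h_\parallel$ by $\hat h_\succ+z_T$ on $\mathcal R$. The output $\hat f$ is the smoothing of $q$.

**Theorem 1 (Vanishing Error in Polynomial Time).** *Let Assumption 1 hold and let $N\ge k$. The predictor $\hat f$ can be computed and evaluated in time polynomial in $N,d,k,R,\Lambda$. For every design $\mathcal Q$, with probability at least $1-\delta$,*
$$\mathrm{KL}(\hat f)\le\widetilde O\left(B\min\Big\{\sqrt{\frac kN},\ \frac k{\omega N}\Big\}+\frac{B^2k^2}N\right).$$
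*On the same event, the $(k+1)$-objective model $\tilde p$ satisfies $\mathbb E_x\mathrm H^2(p,\tilde p)\le\widetilde O\big(Bk^2/(\omega N)\big)$.*

We highlight three features of this result. First, error $\epsilon$ is reached with $\widetilde O(B^2k/\epsilon^2+B^2k^2/\epsilon)$ comparisons. No coverage condition and no lower bound on $\omega$ is needed.

Second, the last term is at most $B\sqrt{k/N}$ once $N\ge B^2k^3$. With the worst-case value of $B$, the bound is then $\widetilde O(R\Lambda k\sqrt d\max\{\sqrt d,\gamma_0\}/\sqrt N)$. If $\gamma_0$ is of the order of $\gamma\ge1$, this improves even the *vanishing* part of the local-optimum bound, by a factor of order at least $\sqrt d$.

Third, the error is $\widetilde O(1/N)$ for each fixed expert and design, although the estimator does not know $\omega$.

### 3.2 The Minimax Rate

Without computational constraints, the dependence on $R$ and $\Lambda$ is only logarithmic. Let $r=\min\{d-1,k\}$.

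**Theorem 2 (Minimax Rate).** *Let Assumption 1 hold.*

*(i) Let $\hat\theta$ minimize the average NLL over $\Theta$ up to an additive error $\eta$, and let $\bar f$ be the smoothing of its label distribution $p_{\hat\theta}$. With probability at least $1-\delta$,*
$$\mathbb E_x\mathrm H^2(p,p_{\hat\theta})\le\eta+O(rkL/N),\qquad\mathrm{KL}(\bar f)\lesssim(\eta+rkL/N)\log(4N).$$

*(ii) Let $k\ge2$ and $N\ge rk$. There are a feature map, a design, and a finite family of experts in $\Theta$ such that every estimator $f$ has $\mathbb E\,\mathrm{KL}(f)\gtrsim rk/N$ on one of them. All these experts have $\omega\ge1/10$, and they admit $B=1$ if $N\ge r^2k$.*

In particular, consider $d\ge k$, $N\ge k^3$, and constant $B$ and $\omega$. In this regime, the polynomial-time estimator of Theorem 1 is itself minimax optimal up to logarithms.

### 3.3 Hardness with a Fixed Number of Objectives

The estimator of Theorem 1 does not return a model with $d$ objectives. This cannot be avoided.

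**Theorem 3 (Hardness).** *For every $d\ge2$ there is $c_d>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm using $\mathrm{poly}(k)$ time and samples returns, with probability at least $2/3$ on every instance, a $d$-objective MOBT model $f$ with $\mathbb E_x\mathrm H^2(p,f)\le c_d$. This holds even for two-objective experts with $R=\Lambda=B=1$ and $\omega\ge1/6$.*

*Under the same hypothesis, no randomized algorithm running in time $\mathrm{poly}(N,k)$ minimizes the average NLL over $\Theta$, with $R=d$ and $\Lambda=1$, up to an additive error $c_d/2$.*

Since $\mathrm H^2\le D_{\mathrm{KL}}$, the first statement also holds for the KL error. Drago et al. (2026) minimize the NLL for $d=2$ with $N^{O(k)}$ convex programs, and ask for an efficient procedure for $d=3$. Theorem 3 rules out a procedure that is also polynomial in $k$, for every $d\ge2$.

## 4 Discussion and Open Challenges

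**Dependence on the Features.** For small $d$, our efficient estimator pays $k^2$ where the minimax rate pays $dk$. We do not know whether this gap is necessary. For $N<B^2k^3$, Theorem 1 can also be weaker than the earlier bound for the intractable global optimum.

**Rare Outcomes.** Uniformly in $\omega$, our efficient rate is $N^{-1/2}$, whereas the minimax rate is $1/N$. For $d=2$, the logit $h_\parallel-h_\succ$ is a maximum of two affine functions. The problem thus resembles learning an intersection of two halfspaces (see Alman et al., 2026), although we prove no reduction.

**Scope.** Our results concern the comparison distribution of a well-specified expert. We do not treat misspecification or the downstream recovery of the Pareto front.

## A Extended Related Works

To our knowledge, the bounds of Drago et al. (2026) are the only earlier guarantees for the MOBT model. We review here the closest problems and the origin of our tools.

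**Metric Learning and Phase Retrieval.** Passing from a factor to its Gram matrix is the lifting of Candès et al. (2013). Alishahi et al. (2023) learn a Mahalanobis metric from noisy binary labels whose logit is affine in the *squared* norm. Their lifted likelihood is convex, whereas ours is not. McRae (2025) proves landscape guarantees for overparametrized least squares with the unsquared norm, and applies them to Gaussian and sub-Gaussian measurements. Proposition 1 is in the same spirit, for binary labels and arbitrary designs. Log-determinant penalties are used by Davis et al. (2007) and Christiano (2014). Bounding capacity by random projection goes back to Arriaga and Vempala (2006).

**Boosting and Pairwise Fitting.** Updates that depend on the current prediction come from multicalibration (Gopalan et al., 2022; Globus-Harris et al., 2023; Haimovich et al., 2026). Exploiting a monotone link in place of convexity is familiar from Kakade et al. (2011). The steps specific to MOBT are the factorization (4) and the control of its second root in Lemma 5. Fitting a multinomial model on subsets of its outcomes follows Begg and Gray (1984) and Hastie and Tibshirani (1998).

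**Statistical Tools.** Lemma 1 is the standard likelihood argument (Zhang, 2006). Lemma 2 rests on a comparison found in Birgé and Massart (1998), and Lemma 4(ii) is a case of Maurer (2003). Theorem 2 combines the first two with Assouad's method (Tsybakov, 2009).

**Hardness.** Theorem 3 is related to the hardness of low-rank positive semidefinite completion (Hardt et al., 2014; Chawin and Haviv, 2025). It encodes labels by orthogonal vectors, as in semidefinite relaxations of two-prover games (Feige and Lovász, 1992).

## B Omitted Proofs

### B.1 Proof of Proposition 1

Write $s_i=\|x_i\|_S$ and $a_i=a(x_i)$. Samples with $x_i=0$ add a term independent of $S$ to $F_{b'}$, so the sums below run over $i\in\mathcal A$ with $x_i\ne0$. We have
$$G:=S^{1/2}\nabla F_{b'}(S)S^{1/2}=\sum_i\big(\sigma(s_i+b')-Y_i\big)\frac{S^{1/2}x_ix_i^\top S^{1/2}}{2s_i}+\mu\Big(\frac S{W^2}-I\Big).$$

**Computation.** Start from $W^2I$, where $F_{b'}\le2NW$. Since $u-\log u-1\ge\max\{0,u/2-1\}$, we have $F_{b'}\ge0$, and $\|S\|_{\rm op}\le5NW^3$ whenever $F_{b'}(S)\le2NW$.

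For symmetric $E$ with $\|E\|_F\le1/2$, let $S_E=S^{1/2}(I+E)S^{1/2}$. Then $\|x_i\|_{S_E}=s_i\sqrt{1+u_i}$, where $u_i$ is linear in $E$ and $|u_i|\le\|E\|_F$. On $|u|\le1/2$, the second derivative of $u\mapsto\ell(Y_i,s_i\sqrt{1+u}+b')$ is at most $1+s_i^2$ in absolute value. Also, $-\log\det(I+E)\le-\operatorname{tr}E+\|E\|_F^2$. Hence, on this sublevel set,
$$F_{b'}(S_E)\le F_{b'}(S)+\langle G,E\rangle+K\|E\|_F^2,\qquad K=\mu+3N^2W^3 .$$
If $\|G\|_F>\mu/2$, the step $E=-\mu G/(4K\|G\|_F)$ decreases $F_{b'}$ by at least $\mu^2/(16K)$. The descent therefore stops after polynomially many steps. Each step needs only $S\nabla F_{b'}(S)S$ and $\|G\|_F^2=\operatorname{tr}[(S\nabla F_{b'}(S))^2]$.

**Localization.** Let $S$ be nearly stationary, and let $v$ be a unit eigenvector with eigenvalue $\nu$. Since $s_i\ge\sqrt\nu\,|v^\top x_i|$, each sample contributes at most $\sqrt\nu/2$ in absolute value to $v^\top Gv$. As $\mu\ge1$, we get
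$$|\nu/W^2-1|\le(1+N\sqrt\nu)/2 .$$
This fails if $\sqrt\nu<1/(2N)$ or $\sqrt\nu>2NW^2$. Thus $S\in\mathcal K$, which completes (i).

**First-Order Inequality.** Let $t(S)^2=\operatorname{tr}(S^{-1}S^*)$, abbreviated $t^2$. Near stationarity gives
$$\langle\nabla F_{b'}(S),S^*-S\rangle=\langle G,S^{-1/2}S^*S^{-1/2}-I\rangle\ge-\tfrac\mu2(t^2+k).$$
Expanding the left side and using $\operatorname{tr}S^*\le W^2$, we obtain
$$\sum_i\big(Y_i-\sigma(s_i+b')\big)\frac{a_i^2-s_i^2}{s_i}\le\mu(3k+2-t^2).\tag{1}$$
On $\mathcal K$, we have $|a_i^2-s_i^2|/s_i\le2NW^2$. Replacing $b'$ by $b$ thus changes the left side of (1) by at most $1/2$. It changes the excess loss in (ii) by at most $1/2$ as well.

Write $(a_i^2-s_i^2)/s_i=(a_i-s_i)+g_i$, with $g_i=(a_i/s_i)(a_i-s_i)$. Convexity of $\ell(Y_i,\cdot)$ gives
$$\ell(Y_i,s_i+b)-\ell(Y_i,a_i+b)\le\big(Y_i-\sigma(s_i+b)\big)(a_i-s_i).\tag{2}$$
Therefore, the excess loss in (ii) is at most
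$$1+\mu(3k+2)-\big[Z(S)+\mu t(S)^2\big],\qquad Z(S)=\sum_i\big(Y_i-\sigma(s_i+b)\big)g_i .$$
It remains to show that, with probability at least $1-\delta$,
$$Z(S)+\mu t(S)^2\ge-O(Bk^2L^4)\qquad\text{for all }S\in\mathcal K.\tag{3}$$

**Two Covers.** Condition on $\mathcal A$ and the $x_i$. The $Y_i$ are then independent, with means $\pi_i=\sigma(a_i+b)$. Factoring $\|x_i\|$ out of $a_i$ and $s_i$ shows that the left side of (3) is $\mathrm{poly}(N,W)$-Lipschitz on $\mathcal K$. It thus suffices to prove (3) on a net $\mathcal N\subset\mathcal K$ with $\log|\mathcal N|\lesssim k^2L$.

We also need a coarser cover, for which we use the Johnson-Lindenstrauss lemma (Dasgupta and Gupta, 2003). For any $N$ vectors in $\mathbb R^k$ and $\eta\in(0,1)$, there is a linear map with $O(\eta^{-2}\log(2N))$ rows and operator norm at most $\sqrt k$ that preserves their norms within a factor $1\pm\eta/8$.

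Take $\eta=k^{-1/4}/2$, apply the lemma to the vectors $S^{1/2}x_i$, and rescale by $1+\eta/2$. We obtain a matrix $Q$ with $O(\sqrt kL)$ rows and polynomially bounded entries such that
$$(1+\eta/4)s_i\le\|Qx_i\|\le(1+3\eta/4)s_i .$$
Round $Q$ to a matrix $Q'$ on a fixed grid, with $\|Q-Q'\|_{\rm op}\le\eta/(8N)$. Since $s_i\ge\|x_i\|/(2N)$, the numbers $c_i=\|Q'x_i\|$ satisfy
$$s_i\le c_i\le(1+\eta)s_i .$$
Fix one such vector $c$ for each $S\in\mathcal N$, independently of the $Y_i$. These vectors form a set $\mathcal N'$ with $\log|\mathcal N'|\lesssim k^{3/2}L^2$. Put $u=\log(3|\mathcal N|/\delta)$, $u'=\log(3|\mathcal N'|/\delta)$, and
$$U=\{i:a_i\ge4Bc_i\}.$$
The set $U$ depends on $S$ only through $c$.

**Small Ratios.** For $i\notin U$, we have $a_i/s_i\le6B$. Multiply (2) by $a_i/s_i$, and apply Lemma 4(i) with a union bound over $\mathcal N$. With probability at least $1-\delta/3$, these indices contribute at least $-6Bu$ to $Z(S)$.

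**Large Ratios.** For $i\in U$, we have $s_i\le c_i\le\min\{a_i,1\}/4$. Hence $g_i'=a_i^2/c_i-a_i$ satisfies
$$0\le g_i'\le g_i,\qquad 0\le g_i-g_i'\le\eta a_i^2/s_i\le2\eta g_i .$$
Apply Lemma 4(ii) to $g'$ with a union bound over $\mathcal N'$, and to $g-g'$ with a union bound over $\mathcal N$. With probability at least $1-2\delta/3$,
$$\sum_{i\in U}(Y_i-\pi_i)g_i\ge-\Big(\Gamma\sum_{i\in U}\pi_ig_i^2\Big)^{1/2},\qquad\Gamma=2\big(\sqrt{u'}+2\eta\sqrt u\big)^2\lesssim k^{3/2}L^2 .$$
Since $s_i+b\le1/4$ and $0\le a_i-s_i\le B$,
$$\pi_i-\sigma(s_i+b)=\pi_i\big(1-\sigma(s_i+b)\big)\big(1-e^{-(a_i-s_i)}\big)\ge\frac{\pi_i(a_i-s_i)}{6B}.$$
Moreover, $S^*\preceq t^2S$, so $g_i\le t(a_i-s_i)$. Let $D=\sum_{i\in U}(\pi_i-\sigma(s_i+b))g_i\ge0$. The last two bounds give $\sum_{i\in U}\pi_ig_i^2\le6BtD$. Thus $U$ contributes to $Z(S)$ at least
$$D-\sqrt{6Bt\Gamma D}\ \ge\ -\tfrac32Bt\Gamma\ \ge\ -\mu t^2-B\Gamma^2/k .$$
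Adding the two contributions proves (3). $\square$

### B.2 Proof of Theorem 1

We first bound the error of Stages 1 and 2, then analyze one round of Stage 3, and finally combine the estimates. We use a constant number of events of failure probability at most $\delta$, and rescale $\delta$ at the end.

**Running Time.** Stage 2 is covered by Proposition 1(i). The other problems are convex, with polynomially bounded Lipschitz constants and domains. Projected subgradient descent solves them to constant additive accuracy in polynomial time.

**Stages 1 and 2.** Let $\varepsilon_1(x)=\varepsilon^{\mathcal I}(p,\tilde p)$ and $\varepsilon_2(x)=\varepsilon^{\{\sim,\parallel\}}(p,\tilde p)$. The scores of Stage 1 have a $(1/N)$-net of log-size $O(kL)$. Those of Stage 2, indexed by $\mathcal K\times[-W,0]$, have one of log-size $O(k^2L)$. Some grid point is within $(NW)^{-2}$ of $b$, so the selected pair satisfies the bound of Proposition 1(ii). Lemma 1 gives
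$$\mathbb E\,\varepsilon_1=\widetilde O(k/N),\qquad\mathbb E\,\varepsilon_2=\widetilde O(Bk^2/N).$$
From now on, we condition on the first half. Both $p$ and $\tilde p$ are symmetric under reversing a pair. Thus the oriented second-half samples are i.i.d. from the same expert, and $B,\omega,\mathbb E\varepsilon_1,\mathbb E\varepsilon_2$ are unchanged.

**One Round of Stage 3.** Let $l(x)=m^\top x/2-\beta$. The true logit of $\parallel$ against $\succ$ is $z^*=a-l\in[-2B,2B]$. With $z^\dagger=-a-l\in[-3B,B]$, we have
$$P^*(x,z):=\frac{x^\top S^*x-(z+l(x))^2}\kappa=\frac{(z-z^\dagger)(z^*-z)}\kappa .\tag{4}$$
This polynomial has degree two and coefficients in $[-W^2,W^2]$.

Fix $x\in\mathcal R$ and $z\in[z_0,2B]$, and put $\lambda=z-z^\dagger$. Since $\log\rho\le z_0\le0$, we have $\lambda\le\kappa$ and $|z^*-z|\le\kappa$. Define $w=\max\{\lambda,1\}/\kappa\in[1/\kappa,1]$ and
$$\zeta=\big[\tilde\ell_x(Y,z^*)-\ell(Y,z^*)\big]+\mathbb 1\{z_0<z^\dagger+1\}\big(2+\log(1/\rho)+(z^\dagger)_+\big).$$
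The quantity $\zeta$ does not depend on $z$, and lies in $[0,2\kappa]$. We claim that
$$\tilde\ell_x\big(Y,z+P^*(x,z)\big)\le\ell(Y,z)-w\big[\ell(Y,z)-\ell(Y,z^*)\big]+\zeta .\tag{5}$$
The loss $\tilde\ell_x$ is convex and $1$-Lipschitz, dominates $\ell$, and equals $\ell$ on $[z_0,2B]$. There are two cases.

- If $\lambda\ge1$, then $z+P^*=(1-w)z+wz^*$, and (5) follows from convexity.
- If $\lambda<1$, the indicator in $\zeta$ equals one, and $|P^*|\le|\lambda|\le1+\log(1/\rho)+(z^\dagger)_+$. Also, $w[\ell(Y,z)-\ell(Y,z^*)]\le|z-z^*|/\kappa\le1$. Now (5) follows from the Lipschitz property.

**Contraction.** Let $\mathcal Z$ contain all functions obtainable from $z_0$ by at most $T$ updates with coefficients on the grid. This class does not depend on the second half, and $\log|\mathcal Z|\lesssim Tk^2L=\widetilde O(Bk^2)$. For $z\in\mathcal Z$, let
$$X(z)=\sum_{i\in\mathcal B}\big[\ell(Y_i,z(x_i))-\ell(Y_i,z^*(x_i))\big].$$
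Condition on $\mathcal B$ and the $x_i$, and apply Lemma 4(i) with weights $w_i-1/\kappa\in[0,1]$. With $u=\log(|\mathcal Z|/\delta)$, simultaneously for all $z\in\mathcal Z$,
$$\sum_{i\in\mathcal B}w_i\big[\ell(Y_i,z(x_i))-\ell(Y_i,z^*(x_i))\big]\ge X(z)/\kappa-u .$$
We also have $\ell(Y,\operatorname{clip}_x(\cdot))\le\tilde\ell_x(Y,\cdot)$. Comparing $P_t$ with $P^*$ and using (5) therefore gives
$$X(z_{t+1})\le(1-1/\kappa)X(z_t)+u+1+\sum_{i\in\mathcal B}\zeta_i .$$
Since $X(z_0)\le N^2$ and $T\ge2\kappa\log N$, we conclude that
$$X(z_T)\le1+\kappa\Big(u+1+\sum_{i\in\mathcal B}\zeta_i\Big).\tag{6}$$

**The Remainder.** Set $\zeta_i=0$ for second-half samples outside $\mathcal B$. The $\zeta_i$ are then i.i.d. in $[0,2\kappa]$, so Chernoff's bound gives $\sum_i\zeta_i\lesssim N\,\mathbb E\zeta+\kappa L$.

The bracket in $\zeta$ vanishes unless $Y=0$ and $z^*<z_0$. In that case, it is at most $\ell(0,z_0)\le e^{z_0}$. Hence, for $x\in\mathcal R$,
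$$\mathbb E[\zeta\mid x]\le p_\succ e^{z_0}\mathbb 1\{z^*<z_0\}+\mathbb 1\{z_0<z^\dagger+1\}\Big(2+\log(1/\rho)+(p_\succ+p_\parallel)(z^\dagger)_+\Big).$$
Let $\bar\omega=\max\{\omega,\rho\}$. Lemma 5 yields
$$\mathbb E\zeta\lesssim\frac{L\,\mathbb E\varepsilon_1+\rho^2}{\bar\omega}+\mathbb E\varepsilon_2=\widetilde O\Big(\frac k{\bar\omega N}+\frac{Bk^2}N\Big).$$
Let $\varepsilon_3(x)=\mathbb 1\{x\in\mathcal R\}\,\varepsilon^{\{\succ,\parallel\}}(p,q)$. Combining (6) with Lemma 1 for the class $\mathcal Z$, we obtain
$$\mathbb E\varepsilon_3=\widetilde O\Big(\frac{Bk}{\bar\omega N}+\frac{B^2k^2}N\Big).$$

**Conclusion.** We have $q^{\mathcal I}=\tilde p^{\mathcal I}$ everywhere, and $\hat h_\prec\le0$ after orientation.

- On $\mathcal R$, we have $(1-q_\parallel)/q_\succ\le2$. We apply Lemma 3(ii) with pivot $\succ$.
- Outside $\mathcal R$, we have $q=\tilde p$ and $\min\{q_\parallel,1-q_\parallel\}/q_\sim\le2+e^5$. We apply it with pivot $\sim$.

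In both cases, $\mathrm H^2(p,q)\lesssim\varepsilon_1+\varepsilon_2+\varepsilon_3$. Since $k/(\bar\omega N)=\min\{\sqrt{k/N},k/(\omega N)\}$, Lemma 2 proves the bound on $\mathrm{KL}(\hat f)$.

It remains to treat $\tilde p$. If $\tilde p^{\mathcal I}_\sim\ge\omega/4$, Lemma 3(ii) with pivot $\sim$ gives $\mathrm H^2(p,\tilde p)\lesssim(\varepsilon_1+\varepsilon_2)/\omega$. Otherwise, $\tilde p^{\mathcal I}_\sim\le p^{\mathcal I}_\sim/4$, so $\varepsilon_1\ge p_\sim/4\ge\omega/4$. The same bound then follows from $\mathrm H^2\le2$. Taking expectations completes the proof. $\square$

### B.3 Proof of Theorem 2

**Upper Bound.** For each model in $\Theta$, we can write $\gamma\|\Pi Mx\|=\|Ax\|$ with $A\in\mathbb R^{r\times k}$ and $\|A\|_F\le W$. The scores are Lipschitz in $(m,A,\alpha,\beta)$, so they have a $(1/N)$-net of log-size $O(rkL)$. The total NLL of $\hat\theta$ exceeds that of $\theta^*$ by at most $N\eta$. Lemma 1 with $J=\mathcal C$ and Lemma 2 give (i).

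**Construction.** Here we use unscaled features. Let
$$j=\min\{d-1,\lfloor k/2\rfloor\},\qquad n_0=j(k-j)\in[rk/6,rk],\qquad v=\tfrac14\sqrt{n_0/N}\le\tfrac14 .$$
Consider a one-step problem whose actions have features $\mathbf e_i/\sqrt2$ for $i\le j$, and $-\mathbf e_{j+i'}/\sqrt2$ for $i'\le k-j$. All feature differences have norm at most one. The design is uniform on the $n_0$ differences $x_{ii'}=(\mathbf e_i+\mathbf e_{j+i'})/\sqrt2$.

For $\Sigma\in\{\pm1\}^{j\times(k-j)}$, let $A_\Sigma=v\,[\sqrt j\,I_j\ \ \Sigma]$. Then
$$\|A_\Sigma x_{ii'}\|^2=v^2\big(j+\sqrt j\,\Sigma_{ii'}\big).$$
The two possible norms $a_\pm=v\sqrt{j\pm\sqrt j}$ satisfy $v\le a_+-a_-\le\sqrt2v$.

Take $\alpha=1$, $\beta=-a_+$, $\gamma=R$, and $M=VA_\Sigma/R$, where $V$ has $j$ orthonormal columns orthogonal to $\mathbf 1$. Since $R\ge\max\{1,(d-2)/4\}$, we have $a_+\le\sqrt{d/8}\le R$. The columns of $A_\Sigma$ have norm at most $a_+$, so these experts belong to $\Theta$. If $N\ge r^2k$, then $a_+\le1$, so $B=1$ is admissible.

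**Testing.** The distribution $p^{\mathcal I}$ does not depend on $\Sigma$. The logit of $p_\parallel(x_{ii'})$ equals $a_\pm-a_+-\log(2+e)\in[-2,-1.5]$, according to the sign of $\Sigma_{ii'}$. Hence $\omega\ge1/10$, and the two possible values of $p_\parallel(x_{ii'})$ differ by at least $v/10$.

Bernoulli laws whose logits differ by $\Delta$ have KL divergence at most $\Delta^2/8$. Flipping one entry of $\Sigma$ thus changes the law of the dataset by at most $Nv^2/(4n_0)=1/64$ in KL, and by at most $1/2$ in total variation. Averaged over two such neighbors, any estimate of $p_\parallel(x_{ii'})$ has mean squared error at least $(v/20)^2/4$.

By Pinsker's inequality, $\mathrm{KL}(f)\ge2\,\mathbb E_x(p_\parallel-f_\parallel)^2$. Averaging over $\Sigma$ gives $\mathbb E\,\mathrm{KL}(f)\gtrsim v^2\gtrsim rk/N$. $\square$

### B.4 Proof of Theorem 3

A Label Cover instance is a bipartite graph with a map $\pi_{uw}:[K]\to[K]$ on each edge $(u,w)$. A labeling of the vertices satisfies this edge if $\pi_{uw}$ sends the label of $u$ to that of $w$. For every $s>0$, there is a constant $K$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $s$ of the edges (Arora et al., 1998; Raz, 1998). We take $s=1/(8d)$.

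**Simulating the Expert.** Use one feature for each vertex-label pair, and let $c=1/(2\sqrt K)$. Consider a one-step problem with an action of feature $0$. For each vertex $u$ and each $\xi\in\{\pm1\}^K$, add an action of feature $x_{u,\xi}=c\sum_j\xi_j\mathbf e_{u,j}$. The design draws uniformly an edge $(u,w)$, a vector $\xi$, and one of the four differences
$$0,\qquad x_{u,\xi},\qquad x_{w,\xi},\qquad x_{u,\xi\circ\pi_{uw}}-x_{w,\xi}.$$
Suppose that $\chi\in\{0,1\}^k$ is the indicator vector of a labeling that satisfies all edges. Consider the expert with rows $\pm\chi^\top/\sqrt2$, $\alpha=\gamma=1$, and $\beta=0$. It has $m=0$ and $a(x)=|\chi^\top x|$, so $R=\Lambda=B=1$ and $\omega\ge1/6$.

On the four differences, $a$ equals $0,c,c,0$, whatever the satisfying labeling. We can thus generate this expert's data, up to exponentially small total variation, without knowing $\chi$.

**Decoding.** Suppose that the learner returns a $d$-objective model with $\mathbb E_x\mathrm H^2\le c_d$. Let $v_{u,j}=\hat\gamma\Pi\hat M\mathbf e_{u,j}\in\mathbb R^d$. By Markov's inequality, on at least half of the edges all $2^{K+2}$ tests have $\mathrm H^2\le2^{K+3}c_d$.

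The true probabilities are bounded below. On these tests, the learned log-odds of $\parallel$ against $\sim$ are therefore close to the true ones. Subtracting the log-odds at $x=0$, we get, for all $\xi$,
$$\Big|\,\Big\|\sum_j\xi_jv_{u,j}\Big\|-1\Big|\le\eta,\qquad\Big|\,\Big\|\sum_j\xi_jv_{w,j}\Big\|-1\Big|\le\eta,\qquad\Big\|\sum_j\xi_{\pi_{uw}(j)}v_{u,j}-\sum_j\xi_jv_{w,j}\Big\|\le\eta .\tag{7}$$
Here $\eta$ depends only on $K$ and $c_d$, and tends to zero with $c_d$.

Independently for each vertex $u$, draw label $j$ with probability proportional to $\|v_{u,j}\|^2$, or arbitrarily if all these vectors vanish.

Consider first (7) with $\eta=0$. Comparing coefficients in $\xi$ shows that the vectors of each endpoint are orthogonal, with squared norms summing to one. It also shows that $v_{w,j}=\sum_{i\in\pi_{uw}^{-1}(j)}v_{u,i}$. The edge is then satisfied with probability $\sum_j\|v_{w,j}\|^4$. This is at least $1/d$, because at most $d$ of the $v_{w,j}$ are non-zero.

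For $\eta\le1/2$, averaging over $\xi$ shows that the squared norms at each endpoint sum to a number in $[1/4,9/4]$. The configurations satisfying (7) thus form a compact set on which the success probability is continuous. Since there are finitely many maps $\pi_{uw}$, this probability is at least $1/(2d)$ for all $\eta\le\eta_0$, where $\eta_0>0$ depends only on $d$ and $K$. We choose $c_d$ so that $\eta\le\eta_0$.

The expected fraction of satisfied edges is now at least $1/(4d)$. Hence this fraction exceeds $s$ with probability at least $1/(8d)$. On a negative instance it never exceeds $s$. Running the learner with a time limit and repeating a constant number of times gives $\mathrm{NP}\subseteq\mathrm{RP}$.

**Minimizing the NLL.** The same expert belongs to the $d$-objective class with $R=d$. Indeed, take $\gamma=d$ and $M=\mathbf u\chi^\top/d$ for a unit vector $\mathbf u\perp\mathbf 1$. By Theorem 2(i), a $(c_d/2)$-approximate minimizer on $N=\mathrm{poly}(k)$ samples has $\mathbb E_x\mathrm H^2\le c_d$ with high probability. The reduction above then applies. $\square$

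## C Auxiliary Lemmas

**Lemma 1 (From Likelihood to Hellinger Error).** *Fix a measurable map $x\mapsto J(x)\subseteq\mathcal C$. Let $\mathcal G$ be a class of score functions with a sup-norm $(1/n)$-net of log-size at most $E$, and write $q_g$ for the softmax of $g$. Given $n$ i.i.d. samples, with probability at least $1-\delta$, all $g\in\mathcal G$ satisfy*
$$n\,\mathbb E_x\,\varepsilon^{J(x)}(p,q_g)\le\sum_{i:\,y_i\in J(x_i)}\log\frac{p^{J}_{y_i}(x_i)}{q^{J}_{g,y_i}(x_i)}+2E+2\log\frac1\delta+6 .$$

*Proof.* Fix $g$, and let $U_i$ be the $i$-th summand, or zero if $y_i\notin J(x_i)$. Then
$$\mathbb E\,e^{-U_i/2}=1-\tfrac12\mathbb E\,\varepsilon^{J}\le e^{-\mathbb E\varepsilon^J/2}.$$
Markov's inequality and a union bound prove the claim on the net, without the term $6$. Moving the scores by $1/n$ changes each $U_i$ by at most $2/n$. It changes $\varepsilon^J$ by at most $2(e^{1/n}-1)\le4/n$. $\square$

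**Lemma 2 (Smoothing).** *If $f$ is the smoothing of $q$, then $D_{\mathrm{KL}}(p\|f)\lesssim(\mathrm H^2(p,q)+1/N)\log(4N)$.*

*Proof.* For $u\ge0$, we have $u\log u-u+1\lesssim(1+\log_+u)(\sqrt u-1)^2$. Indeed, the ratio of the two sides is continuous away from $1$ and has finite limits at $0$, $1$, and $\infty$. Apply this with $u=p_c/f_c\le4N$, multiply by $f_c$, and sum over $c$. Finally, $\mathrm H^2(p,f)\le2\mathrm H^2(p,q)+2\|q-f\|_1\le2\mathrm H^2(p,q)+4/N$. $\square$

**Lemma 3 (Combining Conditional Distributions).** *Let $p,q$ be positive distributions on $\mathcal C$.*

*(i) For distinct $c,c'\in J$, we have $\varepsilon^J(p,q)\ge q^J_{c'}\big(\sqrt{p_c}-\sqrt{p_{c'}q_c/q_{c'}}\big)^2$.*

*(ii) For any pivot $j\in\mathcal I$ and $J=\{j,\parallel\}$,*
$$\mathrm H^2(p,q)\le8\big(\varepsilon^{\mathcal I}+\varepsilon^J\big)\Big(1+\frac{\min\{q_\parallel,1-q_\parallel\}}{q_j}\Big).$$

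*Proof.* For (i), let $u=\sqrt{p^J}$ and $v=\sqrt{q^J}$. By Cauchy-Schwarz,
$$(u_cv_{c'}-u_{c'}v_c)^2=\big((u_c-v_c)v_{c'}-(u_{c'}-v_{c'})v_c\big)^2\le\|u-v\|^2 .$$
Multiplying by $p(J)$ gives the claim.

For (ii), let $u=\sqrt p$, $v=\sqrt q$, $s=\sqrt{p(\mathcal I)/q(\mathcal I)}$, and $t=\sqrt{p(J)/q(J)}$. Then $\|u_{\mathcal I}-sv_{\mathcal I}\|^2=\varepsilon^{\mathcal I}$ and $\|u_J-tv_J\|^2=\varepsilon^J$. Put $\eta=\sqrt{\varepsilon^{\mathcal I}}+\sqrt{\varepsilon^J}$. The common coordinate $j$ gives $|s-t|v_j\le\eta$. Hence
$$\|u-sv\|\le\eta(1+v_\parallel/v_j),\qquad\|u-tv\|\le\eta(1+\|v_{\mathcal I}\|/v_j).$$
For non-negative unit vectors, $\|u-v\|^2\le2(1-\langle u,v\rangle^2)=2\min_c\|u-cv\|^2$. Squaring the smaller of the two bounds concludes the proof. $\square$

**Lemma 4 (Lower Tails).** *Let $Y_i$ be independent Bernoulli variables with means $\pi_i=\sigma(z_i^*)$. Fix $z_i\in\mathbb R$, $w_i\in[0,\bar w]$, $g_i\ge0$, and $u>0$. Each of the following holds with probability at least $1-e^{-u}$:*

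*(i) $\sum_iw_i[\ell(Y_i,z_i)-\ell(Y_i,z_i^*)]\ge-\bar wu$;*

*(ii) $\sum_ig_i(Y_i-\pi_i)\ge-\sqrt{2u\sum_i\pi_ig_i^2}$.*

*Proof.* For (i), the likelihood ratio $e^{\ell(Y_i,z_i^*)-\ell(Y_i,z_i)}$ has mean one. By Jensen's inequality, its power $w_i/\bar w\in[0,1]$ has mean at most one. Apply Markov's inequality to the product.

For (ii) and $t\ge0$, we have
$$\log\mathbb E\,e^{-tg_i(Y_i-\pi_i)}\le\pi_i(e^{-tg_i}-1+tg_i)\le\pi_it^2g_i^2/2 .$$
Chernoff's method gives the claim. $\square$

**Lemma 5 (The Second Root and the Lower Clip).** *In the setting of Appendix B.2, almost every $x\in\mathcal R$ satisfies:*

*(a) $(p_\succ+p_\parallel)(z^\dagger)_+\le1$;*

*(b) $\mathbb 1\{z_0<z^\dagger+1\}\lesssim\varepsilon_1/\bar\omega$;*

*(c) $p_\succ e^{z_0}\mathbb 1\{z^*<z_0\}\lesssim\varepsilon_1+\varepsilon_2+\rho^2/\bar\omega$.*

*Proof.* Since $\alpha\ge0\ge\beta$, we have
$$-z^\dagger=h_\succ+a-b\ \ge\ h_\succ,\qquad -z^\dagger=h_\parallel-h_\prec-2\beta\ \ge\ h_\parallel-h_\prec .\tag{8}$$
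On $\mathcal R$, both $\tilde p^{\mathcal I}_\succ$ and $\tilde p^{\{\sim,\parallel\}}_\parallel$ exceed $0.98$. Put $v=p_\succ e^{-\hat h_\succ}$. Lemma 3(i) gives
$$\varepsilon_1\gtrsim\big(\sqrt{p_\sim}-\sqrt v\big)^2,\qquad\varepsilon_2\gtrsim\Big(\sqrt{p_\sim}-\sqrt{p_\parallel e^{-\hat h_\parallel}}\Big)^2 .\tag{9}$$

(a) By (8), $p_\succ+p_\parallel\le e^{-z^\dagger}(p_\sim+p_\prec)\le e^{-z^\dagger}$. The claim follows from $ue^{-u}\le1$.

(b) Suppose that $z_0<z^\dagger+1$. By the definition of $z_0$ and (8),
$$e^{z^\dagger}>\rho/e,\qquad h_\succ\le-z^\dagger<\hat h_\succ-1 .$$
The second inequality gives $v\le p_\sim/e$, so (9) yields $\varepsilon_1\gtrsim p_\sim\ge\omega$. It remains to prove that $\varepsilon_1\gtrsim\rho$.

- If $h_\succ\ge0$, then $h_\prec\le0$ and $h_\parallel\le a-b$. By (8), all four scores are at most $-z^\dagger$. Thus $\varepsilon_1\gtrsim p_\sim\ge e^{z^\dagger}/4\gtrsim\rho$.
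- If $h_\succ<0$, then $p^{\mathcal I}_\succ<1/2$, while $\tilde p^{\mathcal I}_\succ>0.98$. Hence $\varepsilon_1\gtrsim1-p_\parallel$. By (8), $p_\parallel\le e^{-z^\dagger}(1-p_\parallel)$, so $1-p_\parallel\ge1/(1+e^{-z^\dagger})\gtrsim\rho$.

(c) Suppose that $z^*<z_0$, that is, $p_\parallel<p_\succ e^{z_0}$. If $z_0=\log\rho$, then $\omega\le p_\parallel<\rho$. The left side is then at most $\rho=\rho^2/\bar\omega$.

Otherwise, $z_0=2-\hat h_\succ$. The left side equals $e^2v$, and $p_\parallel e^{-\hat h_\parallel}\le e^{-3}v$. If $p_\sim\le v/2$, the first bound in (9) gives $\varepsilon_1\gtrsim v$. If $p_\sim>v/2$, the second gives $\varepsilon_2\gtrsim v$. $\square$
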